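\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\begin{document}
\title{Event-triggered Non-convex Economic Dispatch with Randomly Perturbed Costs:\\ A Square-Root Law for Communication}
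\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered dual methods solve convex resource allocation problems with few transmissions, but a common price cannot in general support the optimum of a non-convex problem. This paper studies how much communication global optimality requires. We consider $n$ agents with arbitrary lower semicontinuous costs on compact sets, and one unconstrained balancing unit with a quadratic cost. The agents' linear cost coefficients carry independent Gaussian perturbations of standard deviation $\sigma$. Local computation is not charged. We propose an algorithm in which an agent transmits only when the receiver's cost model is inaccurate at a point that may still be optimal. On every network with a spanning tree of two-way links, it returns an allocation within $\varepsilon$ of the global optimum. For one resource, with the agent size, the balancing cost and $\sigma$ fixed, its expected traffic per agent is $\mathcal{O}(\sqrt n\log^5(n/\varepsilon))$ bits. Conversely, on a path and for small $\sigma$, every protocol needs $\Omega(\sqrt n)$ bits per agent to reach an accuracy of order $1/n$. The exponent $1/2$ is therefore optimal. For $m$ resources and a fixed number $n\ge6$ of agents, we show that the optimal dependence on $\sigma$ at high accuracy is $\sigma^{-m/2}$, up to logarithmic factors.
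\end{abstract}

\begin{IEEEkeywords}
Communication complexity, Distributed resource allocation, Event-triggered scheme, Non-convex optimization, Smoothed analysis
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} distributed resource allocation (DRA), agents with private costs must meet a common demand as cheaply as possible. Economic dispatch, the case of a single resource, is the standard example. Its costs are often non-convex, because generators have start-up costs, prohibited operating zones and valve-point effects. Agreement on a price is then not enough, and agents must exchange information about the shapes of their costs. How much they must exchange, and how this amount grows with the network, decides whether global optimization can scale.

\subsection{Related Work}
For convex costs, dual gradient tracking~\cite{zhang} solves DRA over unbalanced digraphs. Xu, Chen, Shi and Shi~\cite{xu} introduced its event-triggered version and proved that suitable decaying thresholds preserve sublinear and linear convergence. Their analysis admits non-convex objectives in the consensus problem, but their allocation results require strongly convex costs. They name non-convex costs, scalability and locally adaptive triggers as open directions, and these are our starting point. Later work includes residual-aware triggers for smooth convex costs~\cite{li} and one-bit messages~\cite{doost}.

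For non-convex costs, the main tool is the Shapley--Folkman lemma, which bounds the duality gap independently of the number of agents~\cite{aubin}. Such bounds can be attained algorithmically~\cite{udell,dubois}. They have counterparts for smooth coupling costs~\cite{wang,bonnans} and underlie decomposition methods for mixed-integer programs~\cite{vujanic,camisa}. Smoothness can make the gap vanish asymptotically~\cite{deyxu}. For a given instance, however, these guarantees stop at a positive error. Exact methods based on dynamic programming~\cite{petcu}, constraint exchange~\cite{testa} or generalized duals~\cite{gdd} remove this error, but do not come with polynomial communication bounds for arbitrary non-convex costs.

Some obstruction is unavoidable. Convex problems of fixed dimension need only polylogarithmically many bits in the accuracy~\cite{tsitsiklis}, whereas non-convex allocation problems can need very long messages~\cite{nisan}. Smoothed analysis~\cite{spielman} asks whether such hardness survives a small random perturbation. It gives polynomial running times for knapsack and related binary problems~\cite{beier1,beier2}, and branch-and-bound is polynomial on random binary programs with a fixed number of constraints~\cite{dey}. These results concern centralized computation with discrete decisions. We are not aware of published matching bounds on the smoothed communication cost of non-convex DRA.

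\subsection{Contributions}
We study DRA with arbitrary lower semicontinuous costs, one quadratic balancing unit, Gaussian perturbations of the linear cost coefficients, and free local computation. Let $\kappa\ge1$ be the price impact of one agent divided by the size of the perturbation. The contributions are as follows.
\begin{enumerate}
\item \textbf{A locally triggered global method:} We propose event-triggered offer exchange (ET-OE; Algorithm~\ref{alg}) for networks with a spanning tree of two-way links. It returns an $\varepsilon$-optimal allocation for every value of the perturbation (Theorem~\ref{thm:opt}). Its trigger uses only data held by the sender.
\item \textbf{Communication guarantees:} Up to factors polylogarithmic in $n/\varepsilon$, the expected number of bits per agent is at most $\sqrt{n\kappa}\,\min\{n,\kappa\}^{1/4}$ for one resource (Theorem~\ref{thm:one}). For a fixed number $m$ of resources, it is at most $n^{5m/4}\kappa^{m/2}$ (Theorem~\ref{thm:many}).
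\item \textbf{A lower bound for all protocols:} On a path, at sufficiently high accuracy, every protocol needs $\Omega(\sqrt{n\kappa^m})$ bits per agent (Theorem~\ref{thm:lower}). For one resource and fixed $\kappa$, the optimal growth is thus $\sqrt n$. For fixed $m$ and $n\ge6$, it is $\kappa^{m/2}$. Both statements hold up to logarithmic factors.
\end{enumerate}
In particular, large networks are harder to solve accurately, although the bound on their duality gap does not grow.

The algorithm borrows message passing on a tree~\cite{petcu}, trimming of candidate lists~\cite{ibarra}, and balanced merging~\cite{bentley}. The analysis uses the counting argument for sandwich approximation of convex functions~\cite{rote} and Minty's parametrization of monotone sets~\cite{minty}.

\subsection{Organization of the Paper}
Section~\ref{sec:problem} states the problem and the communication model. Section~\ref{sec:alg} develops ET-OE, and Section~\ref{sec:analysis} analyzes its accuracy and cost. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

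\textit{Notations:} Vectors are bold, except in arguments restricted to $m=1$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, the all-one vector is $\mathbf 1$, and $x_+=\max\{x,0\}$. The agent set is $\cN=\{1,\dots,n\}$ with $n\ge2$. The symbol $C$ denotes an absolute constant, and $C_m$ a constant depending only on $m$. Both may change from line to line.

\section{Problem Statement}\label{sec:problem}
This section defines the perturbed problem, explains why a price does not solve it, and specifies how communication is counted.

\subsection{Non-convex Resource Allocation Problem}
Agent $i$ has a demand $\bd_i\in\R^m$, a feasible set $\cW_i\subset\R^m$ and a cost $f_i(\bw)=F_i(\bw)+\bc_i^\top\bw$. The problem is
\begin{equation}\label{p:primal}
\min\ \sum_{i=1}^n f_i(\bw_i)+\frac L2\|\bw_0\|^2
\quad\text{s.t.}\quad \bw_0+\sum_{i=1}^n\bw_i=\sum_{i=1}^n\bd_i,\quad \bw_i\in\cW_i\ \ \forall i\in\cN .
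\end{equation}
Here $L>0$, and $\bw_0\in\R^m$ is the output of a balancing unit, such as a slack generator. This unit covers the residual demand and takes no part in the communication. Eliminating $\bw_0$ gives an objective $\Phi(\bW)$ in $\bW=(\bw_1,\dots,\bw_n)$, with minimum $\Phi^*$. A feasible $\bW$ is \emph{$\eta$-optimal} if $\Phi(\bW)\le\Phi^*+\eta$.

\begin{assumption}[Bounded agents]\label{ass:cost}
Each $\cW_i$ is non-empty and compact, $F_i:\cW_i\to\R$ is lower semicontinuous, and $\|\bw-\bd_i\|_\infty\le\rho$ for all $\bw\in\cW_i$.
\end{assumption}

\begin{assumption}[Perturbation]\label{ass:noise}
The data $(F_i,\cW_i,\bd_i)$ are fixed first. The vectors $\bc_i$ are then drawn independently from $N(\mathbf 0,\sigma^2\mathbf I)$, and $\kappa:=L\rho/\sigma\ge1$.
\end{assumption}

No convexity, continuity or growth condition is imposed. For the upper bounds, $\kappa\ge1$ is not a restriction, since part of a larger Gaussian perturbation can be absorbed into $F_i$. Throughout, the target accuracy satisfies $0<\varepsilon\le L\rho^2$, and
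\[
\Lambda:=\log_2(2nL\rho^2/\varepsilon).
\]

\subsection{Limitation of a Common Price}
Take $m=L=1$, total demand $2$, $\cW_1=\{0,1\}$, $F_1=0$, $\cW_2=\{0,2\}$ and $F_2(w)=w/10$. If $|c_1|,|c_2|<0.01$, the unique optimum is $(0,2)$. At every price at which agent~2 is willing to produce, however, agent~1 strictly prefers to produce as well. A method whose limit consists of best responses to one price therefore misses the optimum.

\subsection{Communication Model}
\begin{assumption}\label{ass:graph}
The communication graph contains a spanning tree whose links work in both directions.
\end{assumption}

The graph and $n,m,L,\rho,\varepsilon$ are public, while $(f_i,\cW_i,\bd_i)$ is known only to agent $i$. In a \emph{protocol}, each agent repeatedly sends a self-delimiting bit string on a link, waits for one on a specified link, or halts with its decision $\bw_i$. The action may depend arbitrarily on its data, on shared random bits and on the strings received so far. Timing therefore carries no information. The cost $B$ is the total number of bits sent over all links, including relayed bits, divided by $n$.

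\section{Event-triggered Algorithm Development}\label{sec:alg}
We first describe the messages and their routes, and then the trigger. In this section and in the proofs of the upper bounds, we replace $\bw_i$ by $\sqrt L(\bw_i-\bd_i)$. This preserves $\kappa$ and $\Lambda$, and lets us assume
\[
L=1,\qquad \bd_i=\mathbf 0,\qquad \kappa=\rho/\sigma .
\]

\subsection{Channels and Offers}
The vertices of a connected graph can be ordered so that consecutive vertices are at distance at most three~\cite{karaganis}. Number the agents in such an order. By appending dummy agents with $\cW_i=\{\mathbf 0\}$, simulated by the last agent, we may assume $n=2^H$. This at most doubles $n$.

Split $\cN$ into halves recursively. The resulting intervals, of sizes $1,2,\dots,n/2$, are called \emph{groups}. The \emph{host} of a group, or of $\cN$, is its first agent. Each group $T$ has two \emph{channels}, each routed over at most $3|T|$ links:
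\begin{itemize}
\item The upward channel $T^\uparrow$ runs from the host of $T$ to the host of its parent. Its \emph{side} is $T$. If $|T|>1$, its \emph{feeders} are the upward channels of the two halves of $T$.
\item The downward channel $T^\downarrow$ runs in the opposite direction. Its side is $\cN\setminus T$. Its feeders are the upward channel of the sibling of $T$ and, if the parent is not $\cN$, the downward channel of the parent.
\end{itemize}
The feeders of a channel end at its sender, and their sides partition its side. We write $X$ both for a channel and for its side, and $\bar X$ for the opposite channel.

Set $\tau_0=2mn^2\rho^2$. Agent $i$ discards all $\bw$ with $f_i(\bw)-\min f_i>\tau_0$. It turns each remaining $\bw$ into an \emph{offer} $(\bu,v)$ as follows. The coordinates of $\bw$ are rounded toward zero to multiples of $\varepsilon/(8mn^2\rho)$, giving $\bu$. The number $f_i(\bw)-\min f_i$ is rounded down to a multiple of $\varepsilon/(8n)$, giving $v$. The offers form a finite set $\mathcal O_i$, and the agent stores one decision for each of them.

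A \emph{profile} $a$ consists of one offer $(\bu_i,v_i)$ per agent. Its offer on a set $X$ of agents is $(\bu_X,v_X)=\sum_{i\in X}(\bu_i,v_i)$. Define
\[
\Psi(a)=v_\cN+\tfrac12\|\bu_\cN\|^2,\qquad \Psi^*=\min_a\Psi(a),\qquad
\bz_X(a)=\tfrac12(\bu_X-\bu_{\bar X})=\bu_X-\tfrac12\bu_\cN .
\]
For every $\bz\in\R^m$, expanding the squares gives
\begin{equation}\label{eq:split}
\big(v_X+\|\bu_X-\bz\|^2\big)+\big(v_{\bar X}+\|\bu_{\bar X}+\bz\|^2\big)=\Psi(a)+2\|\bz-\bz_X(a)\|^2 .
\end{equation}
Thus a target $\bz$ decouples the two sides, as a price does, but without a duality gap.

\subsection{Event-triggered Mechanism}
The algorithm runs in stages $k=1,\dots,K$ with tolerances $\tau_k=2^{-k}\tau_0$. Here $K$ is the first index with $\tau_K\le\varepsilon/2$, so $\tau_k>\varepsilon/4$ in every stage. The thresholds are
\begin{equation}\label{eq:thresholds}
e_{T^\uparrow,k}=\frac{|T|\,\tau_k}{2nH},\qquad e_{T^\downarrow,k}=\frac{\tau_k}{2H}.
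\end{equation}

Let $\cM_{X,k}$ be the list of offers sent on $X$ in stage $k$. The sender selects them from a source set $\cS_{X,k}$. For $X=\{i\}^\uparrow$, this set is $\mathcal O_i$. Otherwise it consists of all sums of one offer from the stage-$k$ list of each feeder. For a set $\cA$ of offers, define
\[
q(\cA,\bz)=\min_{(\bu,v)\in\cA}\big\{v+\|\bu-\bz\|^2\big\},\qquad q(\emptyset,\bz)=+\infty .
\]
At the end of stage $k$, both ends of $X$ know
\[
U_{X,k}=\min\big\{v+v'+\tfrac12\|\bu+\bu'\|^2:\ (\bu,v)\in\cM_{X,k},\ (\bu',v')\in\cM_{\bar X,k}\big\}.
\]
During stage $k$, an \emph{event} occurs on $X$ if some $\bz\in\R^m$ satisfies both
\begin{subequations}\label{eq:trigger}
\begin{align}
q(\cM_{X,k},\bz)&>q(\cS_{X,k},\bz)+e_{X,k},\label{eq:error}\\
q(\cS_{X,k},\bz)+q(\cM_{\bar X,k-1},-\bz)&\le U_{X,k-1}+18\tau_k,\label{eq:relevant}
\end{align}
\end{subequations}
where $\cM_{X,k}$ is the list sent so far. Condition~\eqref{eq:error} says that the receiver's model is inaccurate at $\bz$. Condition~\eqref{eq:relevant} says that $\bz$ is still competitive. The thresholds decay geometrically, as in~\cite{xu}, while the region on which they are enforced adapts to the instance.

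\subsection{Event-triggered Offer Exchange Algorithm}
The complete method is Algorithm~\ref{alg}. It does not use $\sigma$, and all ties are broken by a fixed rule.

\begin{algorithm}[ht]
\caption{Event-triggered Offer Exchange (ET-OE)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Each agent picks an offer with $v=0$. Each channel $X$ carries the sum of these offers over its side, and this sum forms $\cM_{X,0}$.
\FOR{$k=1,\dots,K$}
\FOR{each channel $X$, in a fixed order in which feeders come first}
\STATE The sender forms $\cS_{X,k}$ and sets $\cM_{X,k}=\emptyset$.
\WHILE{some $\bz$ satisfies \eqref{eq:trigger}}
\STATE Send an offer attaining $q(\cS_{X,k},\bz)$, add it to $\cM_{X,k}$, and remember how it was formed.
\ENDWHILE
\STATE Send an end-of-list marker.
\ENDFOR
\ENDFOR
\STATE Agent 1 selects a pair attaining $U_{X,K}$ for $X=\{1,\dots,n/2\}^\uparrow$. The hosts pass the selected offers down to the subgroups that formed them, and each agent applies its stored decision.
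\end{algorithmic}
\end{algorithm}

Every event adds a new element of a finite set, so the loops terminate. Sums of offers need no further rounding, and each occupies at most $C_m\Lambda$ bits. With $\nu_{X,k}$ denoting the number of events on $X$ in stage $k$,
\begin{equation}\label{eq:bits}
B\le\frac{C_m\Lambda}{n}\sum_{k=1}^K\ \sum_{\text{groups }T}|T|\big(1+\nu_{T^\uparrow,k}+\nu_{T^\downarrow,k}\big),\qquad K,H\le C_m\Lambda .
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}
We first show that the suppressed offers are not needed. We then show that events are well separated and occur only at near-optimal allocations. Counting events thereby reduces to measuring the near-optimal set, which is the only place where the perturbation is used.

\subsection{Supporting Lemmas}
The first three lemmas hold for every value of the $\bc_i$.

\begin{lemma}\label{lem:round}
If $\Psi(a)\le\Psi^*+\eta$, then the stored decisions $\bW$ of $a$ are $(\eta+\varepsilon/2)$-optimal. Moreover, $\sum_i\|\bu_i-\bw_i\|\le\sqrt{\tau_k}/4$ for all $k\le K$.
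\end{lemma}
\begin{IEEEproof}
An optimal allocation has $\sum_i(f_i(\bw_i)-\min f_i)\le mn^2\rho^2/2$, by comparison with the individual minimizers. Hence none of its decisions is discarded. Rounding changes the total cost $\sum_i(f_i-\min f_i)$ by at most $\varepsilon/8$. It moves the decisions by at most $\varepsilon/(8\sqrt m\,n\rho)$ in total, and so changes the quadratic term by at most $\varepsilon/8$. Applying these bounds to $\bW$ and to an optimum gives the first claim. The second follows from $\varepsilon\le\rho^2$ and $\varepsilon<4\tau_k$.
\end{IEEEproof}

\begin{lemma}\label{lem:invariant}
For every $0\le k\le K$ and every channel $X$, the following hold.
\begin{enumerate}
\item[(a)] If $\Psi(a)\le\Psi^*+\tau_k$, there is a profile $a'$ that agrees with $a$ on $X$, has its $\bar X$-offer in $\cM_{\bar X,k}$, and satisfies
\[
\Psi(a')+\|\bz_X(a')-\bz_X(a)\|^2\le\Psi(a)+\tau_k .
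\]
\item[(b)] $\Psi^*\le U_{X,k}\le\Psi^*+\tau_k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:invariant}.
\end{IEEEproof}

\begin{lemma}\label{lem:events}
Let the $j$th event on $X$ in stage $k$ occur at $\bz^j$ and send $(\bu^j,v^j)$. Then
\begin{equation}\label{eq:separated}
(\bz^j-\bz^l)^\top(\bu^j-\bu^l)>e_{X,k}/2\qquad\text{for }j\ne l .
\end{equation}
Moreover, $(\bu^j,v^j)$ is the $X$-offer of a profile $a^j$ with
\begin{equation}\label{eq:witness}
\Psi(a^j)\le\Psi^*+20\tau_k,\qquad \|\bz^j-\bz_X(a^j)\|\le\sqrt{10\tau_k}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $l<j$, condition~\eqref{eq:error} gives $v^l+\|\bu^l-\bz^j\|^2>v^j+\|\bu^j-\bz^j\|^2+e_{X,k}$. The choice of the $l$th offer gives $v^j+\|\bu^j-\bz^l\|^2\ge v^l+\|\bu^l-\bz^l\|^2$. Their sum is~\eqref{eq:separated}. Next, complete the $j$th offer by an offer attaining $q(\cM_{\bar X,k-1},-\bz^j)$. By~\eqref{eq:split}, \eqref{eq:relevant} and Lemma~\ref{lem:invariant}(b), the resulting profile satisfies $\Psi(a^j)+2\|\bz^j-\bz_X(a^j)\|^2\le\Psi^*+20\tau_k$.
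\end{IEEEproof}

\subsection{Convergence to the Global Optimum}
\begin{theorem}[Global optimality of ET-OE]\label{thm:opt}
Under Assumptions~\ref{ass:cost} and~\ref{ass:graph}, and for every value of $\bc_1,\dots,\bc_n$, Algorithm~\ref{alg} returns an $\varepsilon$-optimal allocation for~\eqref{p:primal} after at most $C_m\Lambda$ stages.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:invariant}(b), the selected profile has $\Psi\le\Psi^*+\varepsilon/2$. Apply Lemma~\ref{lem:round}.
\end{IEEEproof}

\subsection{Communication Cost for One Resource}
Let $m=1$. For fixed $\kappa$, the next lemma shows that the supply of $t$ agents varies by only about $\sqrt{t\tau}$ over all $\tau$-optimal allocations. The thresholds~\eqref{eq:thresholds} resolve this supply to about $\sqrt{t\tau/n}$, and the ratio of the two scales is the source of $\sqrt n$. Define
\[
\chi_t=t\kappa\sqrt{\min\{t,\kappa\}} .
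\]

\begin{lemma}\label{lem:diameter}
Let $m=1$ and let Assumptions~\ref{ass:cost} and~\ref{ass:noise} hold. Fix $T\subseteq\cN$ with $|T|=t\ge1$, and let $D_T(\eta)$ be the diameter of $\{\sum_{i\in T}w_i:\bW\text{ is $\eta$-optimal}\}$. For all $\eta,x>0$,
\[
\Pr\big(D_T(\eta)>x\big)\le C\eta\chi_t/x^2 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:diameter}.
\end{IEEEproof}

One difficulty remains. The target $z$ also depends on the total imbalance, whose range can be much larger than that of a small group. The following deterministic lemma shows that this does not matter on average over the groups of one size.

\begin{lemma}\label{lem:count}
Let $m=1$ and fix a stage $k$. For $T\subseteq\cN$, let $\tilde D_T$ be the diameter of $\{u_T(a):\Psi(a)\le\Psi^*+20\tau_k\}$, and put $\beta_T=\tilde D_T^2+40\tau_k$. Then, with sums taken over the groups of size $t$,
\[
\sum_{|T|=t}t\,\nu_{T^\uparrow,k}\le Cn\Lambda^{3/2}\Big(\sum_{|T|=t}\frac{\beta_T}{\tau_k}\Big)^{1/2},
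\qquad
\nu_{T^\downarrow,k}\le C\Big(\Lambda\,\frac{\beta_T+\beta_\cN}{\tau_k}\Big)^{1/2}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:count}.
\end{IEEEproof}

\begin{theorem}[Cost of ET-OE for one resource]\label{thm:one}
Let $m=1$. Under Assumptions~\ref{ass:cost}--\ref{ass:graph}, Algorithm~\ref{alg} satisfies
\[
\E B\le C\Lambda^5\sqrt{n\kappa}\,\min\{n,\kappa\}^{1/4}.
\]
\end{theorem}
\begin{IEEEproof}
Fix a stage and write $\tau=\tau_k$. Lemma~\ref{lem:round} gives $\tilde D_T\le D_T(22\tau)+\sqrt\tau/2$. Since $D_T\le2n\rho$ and $\tau>\varepsilon/4$, Lemma~\ref{lem:diameter} yields
\[
\E D_T(22\tau)^2\le\tau+\int_{\sqrt\tau}^{2n\rho}2x\,\frac{C\tau\chi_{|T|}}{x^2}\,dx\le C\tau\Lambda\chi_{|T|}.
\]
Hence $\E\beta_T\le C\tau\Lambda\chi_{|T|}$. There are $n/t$ groups of size $t$, and $(n/t)\chi_t\le\chi_n$. By Lemma~\ref{lem:count} and Jensen's inequality,
\[
\E\sum_{|T|=t}t\big(1+\nu_{T^\uparrow,k}+\nu_{T^\downarrow,k}\big)\le Cn\Lambda^2\sqrt{\chi_n}.
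\]
Sum over the $H$ sizes and the $K$ stages in~\eqref{eq:bits}.
\end{IEEEproof}

\subsection{Communication Cost for Several Resources}
For general $m$, we measure the near-optimal set by its volume.

\begin{lemma}\label{lem:volume}
Let Assumptions~\ref{ass:cost} and~\ref{ass:noise} hold. Let $\ell(\bW)=\sum_i\alpha_i\bw_i$, with fixed scalars satisfying $1/2\le|\alpha_i|\le3/2$, and let $0<\eta\le22\tau_0$. Let $\cA$ be the set of points within distance $\sqrt\eta$ of $\{\ell(\bW):\bW\text{ is $\eta$-optimal}\}$. Then
\[
\E\operatorname{vol}(\cA)\le C_m\big(n^{3/2}\kappa\eta\big)^{m/2}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:volume}.
\end{IEEEproof}

\begin{theorem}[Cost of ET-OE for $m$ resources]\label{thm:many}
Under Assumptions~\ref{ass:cost}--\ref{ass:graph}, Algorithm~\ref{alg} satisfies
\[
\E B\le C_m\Lambda^{3+m/2}\,n^{5m/4}\kappa^{m/2}.
\]
\end{theorem}
\begin{IEEEproof}
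Fix $X$ and $k$, and write $e=e_{X,k}$ and $\tau=\tau_k$. By~\eqref{eq:separated}, the points $\by^j=\bz^j+\bu^j$ satisfy $\|\by^j-\by^l\|^2>2e$. The balls of radius $\sqrt{e/2}\le\sqrt\tau/2$ around them are therefore disjoint.

Take $\alpha_i=3/2$ on $X$ and $\alpha_i=-1/2$ on $\bar X$, so that $\bz_X+\bu_X=\sum_i\alpha_i\bu_i$. By~\eqref{eq:witness} and Lemma~\ref{lem:round}, each $\by^j$ is within $(\sqrt{10}+3/8)\sqrt\tau$ of $\ell(\bW)$ for some $22\tau$-optimal $\bW$. Since $\sqrt{10}+7/8<\sqrt{22}$, all the balls lie in the set $\cA$ of Lemma~\ref{lem:volume} with $\eta=22\tau$. Thus
\[
\E\nu_{X,k}\le C_m(n^{3/2}\kappa\tau/e)^{m/2}\le C_m(n^{5/2}\kappa H)^{m/2}.
\]
Substitute this in~\eqref{eq:bits} and use $\sum_T|T|=nH$.
\end{IEEEproof}

Assumption~\ref{ass:graph} is used only to bound the lengths of the routes. On an arbitrary strongly connected digraph, every channel can be routed over fewer than $n$ links. Theorem~\ref{thm:opt} then holds unchanged, and Theorems~\ref{thm:one} and~\ref{thm:many} hold with an additional factor $n$.

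\section{Communication Lower Bound}\label{sec:lower}
This section shows that the growth in $n$ and $\kappa$ belongs to the problem. Among many agents, a few have perturbations that almost cancel the market price. The fine structure of their costs is then decisive, and it must be communicated.

\begin{theorem}[Lower bound for all protocols]\label{thm:lower}
For each $m$ there is a constant $C_m$ with the following property. Let the network be a path of $n\ge6$ agents with two-way links. Suppose that $\kappa\ge1$, $n\kappa^m\ge C_m$ and $\varepsilon\le\sigma\rho\,n^{-1/m}$. Consider a protocol that, under Assumption~\ref{ass:noise}, returns an $\varepsilon$-optimal allocation with probability at least $2/3$ for all data satisfying Assumption~\ref{ass:cost}. Then, for some such data with finite sets $\cW_i$,
\[
\E B\ge C_m^{-1}\sqrt{n\kappa^m}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
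\end{IEEEproof}

In the range of Theorem~\ref{thm:lower}, and up to powers of $\Lambda$, the upper and lower bounds coincide in two regimes. For $m=1$ and fixed $\kappa$, both are $\sqrt n$. For fixed $m$ and $n$, both are $\kappa^{m/2}$.

The theorem also shows that the perturbation cannot be dropped. A protocol with a worst-case cost bound for all unperturbed data can be run on perturbed data with any $\sigma$. Taking $\sigma=\varepsilon n^{1/m}/\rho$ shows that, for small $\varepsilon$, this bound is at least $C_m^{-1}(L\rho^2/\varepsilon)^{m/2}$.

\section{Conclusion}\label{sec:conclusion}
We studied non-convex DRA with a quadratic balancing unit and Gaussian perturbations of the linear costs. On networks with a two-way spanning tree, ET-OE reaches any accuracy with expected communication polylogarithmic in $1/\varepsilon$. Up to logarithmic factors, its traffic has the best possible worst-network growth in $n$ for one resource, and the best possible growth in $\kappa$ for any number of resources.

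Several questions remain open. When $n$ and $\kappa$ both grow, our bounds for $m=1$ differ by the factor $\min\{n,\kappa\}^{1/4}$. We have not determined the exponent of $n$ for $m\ge2$ or for general digraphs. Finally, we count only communication, and we make no claim about the time needed to evaluate the trigger.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:invariant}}\label{app:invariant}
We use induction on $k$. Every transmitted offer is a sum of one offer per agent of its side, so $U_{X,k}\ge\Psi^*$.

For $k=0$, replace the $\bar X$-part of $a$ by the initial offers, whose costs are zero. This raises $\Psi$ by at most $mn^2\rho^2/2=\tau_0/4$ and moves $\bz_X$ by at most $\sqrt m\,n\rho=\sqrt{\tau_0/2}$. This proves (a). Also $U_{X,0}\le\tau_0/4$ and $\Psi^*\ge0$, which proves (b).

Now let $k\ge1$. Fix $X$ and a point $\bz^\circ$, and put $J(a)=\Psi(a)+\|\bz_X(a)-\bz^\circ\|^2$.

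\textbf{Step 1: One replacement.}
Let $Y$ be a channel whose side is contained in $X$ or in $\bar X$. Set $\varsigma=1$ in the first case and $\varsigma=-1$ in the second. Suppose that $J(a)\le\Psi^*+2\tau_k$ and that the $Y$-offer of $a$ lies in $\cS_{Y,k}$. We claim that it can be replaced by an offer in $\cM_{Y,k}$ while raising $J$ by at most $e_{Y,k}$.

Define $\bzeta=\bz_Y(a)-\frac\varsigma2(\bz_X(a)-\bz^\circ)$. Then $\|\bzeta-\bz_Y(a)\|^2\le\tau_k/2$. Since $\Psi(a)\le\Psi^*+\tau_{k-1}$, the induction hypothesis for $Y$ provides a profile $a'$ with the same $Y$-offer, with its $\bar Y$-offer in $\cM_{\bar Y,k-1}$, and with
\[
\Psi(a')-\Psi^*+\|\bz_Y(a')-\bz_Y(a)\|^2\le4\tau_k .
\]
By~\eqref{eq:split},
\begin{align*}
q(\cS_{Y,k},\bzeta)+q(\cM_{\bar Y,k-1},-\bzeta)
&\le\Psi(a')+4\|\bz_Y(a')-\bz_Y(a)\|^2+4\|\bzeta-\bz_Y(a)\|^2\\
&\le\Psi^*+18\tau_k\le U_{Y,k-1}+18\tau_k .
\end{align*}
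Thus~\eqref{eq:relevant} holds at $\bzeta$, so~\eqref{eq:error} fails there once the list is complete. Some offer $(\bu_Y+\boldsymbol\delta,\hat v)\in\cM_{Y,k}$ therefore satisfies
\[
\hat v-v_Y+2(\bu_Y-\bzeta)^\top\boldsymbol\delta+\|\boldsymbol\delta\|^2\le e_{Y,k}.
\]
Substituting this offer changes $\bu_\cN$ by $\boldsymbol\delta$ and $\bz_X$ by $\varsigma\boldsymbol\delta/2$. Because $2(\bu_Y-\bzeta)=\bu_\cN+\varsigma(\bz_X(a)-\bz^\circ)$, the change in $J$ is
\[
\hat v-v_Y+2(\bu_Y-\bzeta)^\top\boldsymbol\delta+\tfrac34\|\boldsymbol\delta\|^2\le e_{Y,k}.
\]

\textbf{Step 2: Successive replacements.}
Call a channel \emph{upstream} of $X$ if it is $X$, a feeder of $X$, a feeder of a feeder, and so on. At most $H$ downward channels are upstream of $X$ or $\bar X$, and all upward thresholds together sum to $\tau_k/2$. The thresholds of the channels upstream of $X$ or $\bar X$ thus sum to at most $\tau_k$.

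To prove (a), take $\bz^\circ=\bz_X(a)$ and apply Step~1 to the channels upstream of $\bar X$, feeders first. When a channel is reached, the offers on its feeders lie in their lists, so its own offer lies in its source set. Throughout, $J\le\Psi(a)+\tau_k\le\Psi^*+2\tau_k$, so Step~1 remains applicable. The final profile satisfies (a).

To prove (b), start from a minimizer of $\Psi$ and treat the channels upstream of both $X$ and $\bar X$ in the same way. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:diameter}}\label{app:diameter}
Write $w_T=\sum_{i\in T}w_i$. Let $g_i(p)=\min_{w\in\cW_i}\{f_i(w)+pw\}$, and let $b_i(p)$ be the largest minimizer. The function $g_i$ is concave. Its superdifferential $\partial g_i(p)$ is the interval between the smallest and the largest minimizer.

\textbf{Step 1: The supply curve of $T$ concentrates.}
Put $G(p)=\sum_{i\in T}b_i(p)$, $\bar G(p)=\E G(p)$ and $\Xi=\sup_p|G(p)-\bar G(p)|$. Each $b_i(p)$ is a fixed non-increasing function of $p+c_i$ with values in $[-\rho,\rho]$. Hence $\bar G$ is non-increasing and has Lipschitz constant at most $2t\rho/(\sigma\sqrt{2\pi})\le t\kappa$. By taking one-sided limits, every element of $\sum_{i\in T}\partial g_i(p)$ is within $\Xi$ of $\bar G(p)$.

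Write $b_i(p)=-\rho+\int_{-\rho}^{\rho}I_i(p,y)\,dy$, where $I_i(p,y)$ is the indicator of $b_i(p)>y$. For fixed $y$, the processes $I_i(\cdot,y)$ are independent, and the sets $\{i:I_i(p,y)=1\}$ are nested in $p$. Symmetrization with independent random signs $s_i$, followed by Doob's $L^2$ inequality, gives
\[
\E\sup_p\Big|\sum_{i\in T}\big(I_i(p,y)-\E I_i(p,y)\big)\Big|^2\le4\,\E\sup_p\Big|\sum_{i\in T}s_iI_i(p,y)\Big|^2\le16t .
\]
Minkowski's integral inequality now gives $(\E\Xi^2)^{1/2}\le8\rho\sqrt t$.

\textbf{Step 2: The optimal supply of $T$ concentrates.}
Let $p^\circ$ maximize the dual function $g(p)=\sum_ig_i(p)-p^2/2$, so that $p^\circ\in\sum_i\partial g_i(p^\circ)$. For every feasible $\bW$,
\begin{equation}\label{eq:gap}
\Phi(\bW)-g(p^\circ)=\sum_i\big[f_i(w_i)+p^\circ w_i-g_i(p^\circ)\big]+\tfrac12(w_\cN-p^\circ)^2 .
\end{equation}
Switch the agents one at a time from their smallest to their largest minimizer at $p^\circ$. Each switch changes $w_\cN$ by at most $2\rho$, so at some point $|w_\cN-p^\circ|\le\rho$. Thus $\Phi^*-g(p^\circ)\le\rho^2/2$. This is the one-dimensional Shapley--Folkman bound.

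Let $\bW^*$ be optimal. The brackets in~\eqref{eq:gap} are non-negative, so their sum over $T$ at $\bW^*$ is at most $\rho^2/2$. For any real $r$, with $b_i=b_i(p^\circ+r)$, it follows that
\[
r\big(G(p^\circ+r)-w_T^*\big)\le\sum_{i\in T}\big[f_i(w_i^*)+p^\circ w_i^*-f_i(b_i)-p^\circ b_i\big]\le\rho^2/2 .
\]
Taking $r=\pm\rho/\sqrt{t\kappa}$ and using Step~1 gives $|w_T^*-\bar G(p^\circ)|\le\Xi+2\rho\sqrt{t\kappa}$.

Next let $\bar p$ maximize $\E\sum_{i\in T}g_i(p)+\sum_{i\notin T}g_i(p)-p^2/2$. It depends only on the perturbations outside $T$. The two optimality conditions read
\[
p^\circ=G^\circ+O^\circ,\qquad \bar p=\bar G(\bar p)+\bar O,
\]
where $|G^\circ-\bar G(p^\circ)|\le\Xi$, and $O^\circ,\bar O$ are supergradients of $\sum_{i\notin T}g_i$ at $p^\circ,\bar p$. If $p^\circ>\bar p$, then $O^\circ\le\bar O$, and so
\[
\bar G(p^\circ)\le\bar G(\bar p)<G^\circ\le\bar G(p^\circ)+\Xi .
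\]
The case $p^\circ<\bar p$ is symmetric. Therefore $|w_T^*-\bar G(\bar p)|\le2\Xi+2\rho\sqrt{t\kappa}$.

Let $V$ be the largest value of $w_T$ over all optimal allocations. Use $\bar V=\bar G(\bar p)$ if $\kappa\le t$. Otherwise use $\bar V=0$ and $|V|\le t\rho$. In both cases, $\bar V$ is independent of $(c_i)_{i\in T}$ and
\begin{equation}\label{eq:concentration}
\big(\E(V-\bar V)^2\big)^{1/2}\le18\rho\sqrt{t\min\{t,\kappa\}} .
\end{equation}

\textbf{Step 3: From concentration to stability.}
Let $V(s)$ and $\bar V(s)$ be the same quantities for the objective $\Phi+sw_T$. The added term can be absorbed into the $F_i$, so~\eqref{eq:concentration} holds for every $s$. It can also be viewed as a shift of the Gaussian variables $c_i$, $i\in T$. Since $V$ is bounded, we may differentiate their density to obtain
\[
\Big|\frac{d}{ds}\E V(s)\Big|=\frac1{\sigma^2}\Big|\E\Big[\big(V(s)-\bar V(s)\big)\sum_{i\in T}c_i\Big]\Big|\le18\chi_t ,
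\]
where the inequality is Cauchy--Schwarz.

Comparing an $\eta$-optimal $\bW$ with a minimizer of $\Phi+sw_T$ gives $s(V(s)-w_T)\le\eta$. Hence, for $s>0$,
\[
D_T(\eta)\le V(-s)-V(s)+2\eta/s .
\]
The same comparison between minimizers shows that $V(\cdot)$ is non-increasing. With $s=4\eta/x$, Markov's inequality gives
\[
\Pr(D_T(\eta)>x)\le\frac2x\,\E[V(-s)-V(s)]\le\frac{288\,\eta\chi_t}{x^2}.
\]
This proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
Write $\tau=\tau_k$, $\cA=\{a:\Psi(a)\le\Psi^*+20\tau\}$ and $p(a)=u_\cN(a)$.

\textbf{Step 1: Events in a rectangle.}
Suppose that $\nu\ge1$ events on $X$ have their $z^j$ in an interval of length $R_z$ and their $u^j$ in an interval of length $R_u$. Order them by $z^j$. By~\eqref{eq:separated}, the $u^j$ then increase as well, and each pair of consecutive increments has product greater than $e_{X,k}/2$. Cauchy--Schwarz gives
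\begin{equation}\label{eq:rectangle}
\nu\le1+\sqrt{2R_zR_u/e_{X,k}} .
\end{equation}
On $T^\downarrow$, \eqref{eq:witness} allows $R_z=R_u=\tilde D_T+\tilde D_\cN+2\sqrt{10\tau}$. This proves the downward bound.

\textbf{Step 2: An exchange inequality.}
Let $a,a'\in\cA$, and let $\delta u_T$ and $\delta p$ be the differences of $u_T$ and $p$ between them. Exchanging their $T$-parts changes $\Psi(a)+\Psi(a')$ by $-\delta u_T(\delta p-\delta u_T)$. The new sum is at least $2\Psi^*$, so
\begin{equation}\label{eq:exchange}
\delta p\,\delta u_T\le(\delta u_T)^2+40\tau\le\beta_T .
\end{equation}
Let $a^+$ and $a^-$ maximize and minimize $p$ over $\cA$. Denote their values by $p^\pm$ and $u_T^\pm$, and put
\[
\gamma_T=(p^+-p^-)(u_T^--u_T^+)_+ .
\]
The groups of size $t$ partition $\cN$, so $\sum_{|T|=t}(u_T^+-u_T^-)=p^+-p^-\ge0$. Together with~\eqref{eq:exchange}, this gives
\begin{equation}\label{eq:gamma}
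\sum_{|T|=t}\gamma_T\le\sum_{|T|=t}(p^+-p^-)(u_T^+-u_T^-)_+\le\sum_{|T|=t}\beta_T .
\end{equation}

\textbf{Step 3: Upward events.}
Consider the events on $T^\uparrow$, with the profiles $a^j$ of Lemma~\ref{lem:events} and $p^j=p(a^j)$. By~\eqref{eq:witness}, $|z^j-u^j+p^j/2|\le\sqrt{10\tau}$.

Classify each event by the endpoint of $[p^-,p^+]$ nearer to $p^j$, and by the distance to that endpoint. The distance classes are $[0,\sqrt\tau)$ and $[r,2r)$ for $r=\sqrt\tau,2\sqrt\tau,4\sqrt\tau,\dots$. At most $C\Lambda$ classes are non-empty.

In a class of the first kind, we may take $R_u=\tilde D_T$ and $R_z=\tilde D_T+C\sqrt\tau$. Thus $R_zR_u\le C\beta_T$.

In a non-empty class $[r,2r)$, both $p^+-p^j$ and $p^j-p^-$ are at least $r$. Applying~\eqref{eq:exchange} to $(a^+,a^j)$ and to $(a^j,a^-)$ gives
\[
u_T^+-\beta_T/r\le u^j\le u_T^-+\beta_T/r .
\]
Since $r\le p^+-p^-$, we may take
\[
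R_u=\min\{\tilde D_T,(\gamma_T+2\beta_T)/r\},\qquad R_z=\tilde D_T+r/2+2\sqrt{10\tau}.
\]
Thus $R_zR_u\le C(\beta_T+\gamma_T)$.

By~\eqref{eq:rectangle} and~\eqref{eq:thresholds}, a group of size $t$ therefore satisfies
\[
\nu_{T^\uparrow,k}\le C\Lambda\Big(\frac{nH(\beta_T+\gamma_T)}{t\tau}\Big)^{1/2}.
\]
Multiply by $t$ and sum over the $n/t$ groups. Cauchy--Schwarz, \eqref{eq:gamma} and $H\le C\Lambda$ give the upward bound. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:volume}}\label{app:volume}
The vector $\bxi=\sum_i\alpha_i\bc_i/\sum_i\alpha_i^2$ has distribution $N(\mathbf 0,s^2\mathbf I)$, where $s=\sigma(\sum_i\alpha_i^2)^{-1/2}$. It is independent of the vectors $\bc_i-\alpha_i\bxi$, on which we condition. Then $\Phi=\Phi_0+\bxi^\top\ell$ for a fixed function $\Phi_0$, and $\cA=\cA(\bxi)$.

Every $\cA(\bxi)$ lies in $[-R,R]^m$ with $R=9\sqrt m\,n\rho$. Put $\lambda=R/s$, so that $1\le\lambda\le C_mn^{3/2}\kappa$. It suffices to show $\E\operatorname{vol}(\cA)\le C_m(\lambda\eta)^{m/2}$. This is immediate if $\lambda\eta\ge R^2$, so assume $\lambda\eta<R^2$.

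Let $\Gamma=\{(\bxi,\by):\by\in\cA(\bxi)\}$. For two points of $\Gamma$, add the near-optimality inequalities of the corresponding allocations. The result is
\[
(\bxi-\bxi')^\top(\by-\by')\le2\eta+2\sqrt\eta\,\|\bxi-\bxi'\| .
\]
Following~\cite{minty}, parametrize $\Gamma$ by $\by-\lambda\bxi$. If the parameters of the two points lie in one cube of side $\sqrt{\lambda\eta}$, then
\[
\lambda\|\bxi-\bxi'\|^2\le2\eta+(2+\sqrt m)\sqrt{\lambda\eta}\,\|\bxi-\bxi'\| .
\]
It follows that $\|\bxi-\bxi'\|\le C_m\sqrt{\eta/\lambda}$ and $\|\by-\by'\|\le C_m\sqrt{\lambda\eta}$. Each such cube thus accounts for a part of $\Gamma$ of $2m$-dimensional volume at most $C_m\eta^m$.

When $\bxi$ ranges over a cube $Q$ of side $s$, the parameter stays in a cube of side $3R$. Hence
\[
\int_Q\operatorname{vol}(\cA(\bxi))\,d\bxi\le C_m\Big(\frac R{\sqrt{\lambda\eta}}\Big)^m\eta^m=C_ms^m(\lambda\eta)^{m/2}.
\]
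Tile $\R^m$ with such cubes $Q$. The maxima of the density of $\bxi$ on these cubes sum to at most $C_ms^{-m}$, which completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the following result~\cite{ks,razborov}. Suppose that Alice and Bob hold subsets of a set of size $S$. Deciding whether they intersect, with shared randomness and error probability at most $1/3$, requires $\Omega(S)$ bits.

Divide decisions by $\rho$ and costs by $\sigma\rho$. Then $\rho=\sigma=1$, $L=\kappa$ and $\varepsilon\le n^{-1/m}$. Let $N=\lfloor n/3\rfloor\ge2$. Alice owns the first $N$ agents of the path and Bob the last $N$. We call these $2N$ agents \emph{active}. The others have $\cW_i=\{\mathbf 0\}$, $F_i=0$ and $\bd_i=\mathbf 0$.

\textbf{Step 1: A typical perturbation.}
In each coordinate $j$, rank the coefficients $c_{ij}$ of the active agents increasingly, and let $-p_j$ be the one of rank $N$. There is $A=A(m)\ge1$ such that, with probability at least $0.99$:
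\begin{enumerate}
\item[(i)] $\|\bp\|\le AN^{-1/2}$;
\item[(ii)] in each coordinate, the coefficients of ranks $N$ and $N+2$ differ by at most $A/N$;
\item[(iii)] each player owns an agent with $\|\bc_i+\bp\|_\infty\le AN^{-1/m}$.
\end{enumerate}
For bounded $N$, it suffices to take $A$ large. For large $N$, transform the coefficients to uniform variables. The uniform order statistic of rank $N$ has mean $N/(2N+1)$ and variance at most $1/(8N)$, and each spacing has mean $1/(2N+1)$. The Gaussian quantile function is Lipschitz on $[1/4,3/4]$. Chebyshev's and Markov's inequalities now give (i) and (ii), the latter even with rank $N+10$ in place of $N+2$.

For $m=1$, the ranks form a uniformly random permutation. Ranks $N+1,\dots,N+10$ therefore include agents of both players with probability at least $1-2^{-9}$, which gives (iii). For $m\ge2$, fix a large constant $A'$. A player has no agent with $\|\bc_i\|_\infty\le A'N^{-1/m}$ with probability at most $\exp(-(A'/3)^m)$. Together with (i) and $N^{-1/2}\le N^{-1/m}$, this gives (iii).

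\textbf{Step 2: The instance.}
Define
\[
\theta=4(4mA+A^2)N^{-1/m},\qquad h=3\sqrt{\theta/\kappa},\qquad M=\lfloor1/(16h)\rfloor .
\]
If $n\kappa^m$ is large enough, then $M\ge1$ and $M^m\ge C_m^{-1}\sqrt{n\kappa^m}$.

Let the players hold $\mathcal X,\mathcal Y\subseteq\{1,\dots,M\}^m$. Every active agent has demand $\frac{N+3/4}{2N}\mathbf 1$ and can choose any point of $\{0,1\}^m$ with $F_i=0$. It also has \emph{options} with $F_i=\theta$. These are
\[
\tfrac14\mathbf 1+h\bx\quad(\bx\in\mathcal X)\quad\text{for Alice's agents},\qquad
\tfrac12\mathbf 1-h\by\quad(\by\in\mathcal Y)\quad\text{for Bob's agents}.
\]
All decisions and demands lie in $[0,1]^m$, so Assumption~\ref{ass:cost} holds. Put $\br=\sum_i(\bw_i-\bd_i)$. Up to a term independent of $\bW$, the objective equals
\begin{equation}\label{eq:reduced}
\sum_{i\text{ active}}\Big[F_i(\bw_i)+(\bc_i+\bp)^\top\bw_i-\min_{\bw\in[0,1]^m}(\bc_i+\bp)^\top\bw\Big]+\frac\kappa2\Big\|\br-\frac\bp\kappa\Big\|^2 .
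\end{equation}
Each bracket is at least $F_i(\bw_i)$.

\textbf{Step 3: An accurate allocation reveals a common element.}
Suppose that (i)--(iii) hold and $\bx\in\mathcal X\cap\mathcal Y$. In each coordinate, assign $1$ to the agents of rank at most $N$ and $0$ to the others. All brackets in~\eqref{eq:reduced} then vanish.

Now move the two agents of (iii) to their options for $\bx$. In each coordinate, restore the number of ones to $N$ by switching on agents of ranks $N+1$ and $N+2$ other than these two. Enough such agents are available, since a moved agent of rank at most $N$ occupies neither rank. The result has $\br=\mathbf 0$, and its value in~\eqref{eq:reduced} is at most
\[
2\theta+2mAN^{-1/m}+\frac{2mA}N+\frac{A^2}{2N}\le2\theta+\frac\theta4 .
\]

Since $\varepsilon\le\theta/4$, every $\varepsilon$-optimal allocation has value at most $5\theta/2$. It thus uses at most two options. Using $\|\bp\|^2\le\theta/4$ and $\kappa\ge1$, it also satisfies
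\[
\|\br\|\le\sqrt{5\theta/\kappa}+\|\bp\|/\kappa<h\le1/16 .
\]
The coordinates of Alice's options lie in $[1/4,5/16]$, and those of Bob's lie in $[7/16,1/2]$. The total demand is $3/4$ modulo $1$ in each coordinate. Any choice of at most two options therefore leaves $\|\br\|\ge1/8$, unless it consists of one option of each player. In that case $\br\equiv h(\bx'-\by')$ modulo $\mathbb Z^m$, for some $\bx'\in\mathcal X$ and $\by'\in\mathcal Y$. Since $hM\le1/16$ and $\|\br\|<h$, we conclude that $\bx'=\by'$.

\textbf{Step 4: Simulation.}
Let $\bar B$ be the largest value of $\E B$ over these instances, which we may assume to be finite. Using shared randomness, the players draw the perturbations. They also choose uniformly one of the at least $n/3$ links between their two blocks. Each simulates the agents on one side of this link until they halt or wait, and then forwards the pending strings to the other player. The strings on each link do not depend on this schedule. The expected number of protocol bits crossing the chosen link is therefore at most $3\bar B$.

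The players abort if this number exceeds $60\bar B$, which has probability at most $1/20$. Otherwise, Alice sends the index of an option used by one of her agents, if there is one. Bob reports an intersection if this index lies in $\mathcal Y$.

He never reports a false intersection. By Step~3, he finds an existing one with probability at least $2/3-0.01-0.05>0.6$. Two repetitions decide the intersection problem with error below $1/3$, using at most $C(\bar B+m\log_2M+1)$ bits. This quantity is therefore $\Omega(M^m)$. Once $n\kappa^m$ exceeds a constant depending on $m$, it follows that $\bar B\ge C_m^{-1}\sqrt{n\kappa^m}$. \hfill$\blacksquare$

\end{document}
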